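# A Short Convergence Proof for Relative Q-learning with Continuous States

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yang, Hu, and Hu introduced a relative Q-learning algorithm for average-reward Markov decision processes with continuous states. Their main theorem says that its function approximators converge with probability one to the optimal Q-function, up to a constant. We prove this theorem, under its original hypotheses, from three short lemmas. The proof compares the newest interpolation point with a median of old ones and applies the conditional Borel–Cantelli lemma. It needs no stochastic approximation and no estimate of the visits to shrinking balls, and it shows that the constant is zero. It also shows that the assumed Lipschitz interpolation of all data is very restrictive, so we treat approximate fitting separately.**

***Index Terms*— Average reward; Borel–Cantelli lemma; Markov processes; Q-learning**

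## I. Introduction

Average-reward Markov decision processes (MDPs) describe systems that are controlled indefinitely and judged by their steady-state performance. When the model is unknown and the state space is finite, they can be solved by relative value iteration Q-learning [1]. With continuous states, a trajectory typically never returns to the same point, so observations must be shared among nearby states.

Yang, Hu, and Hu [2] do this by averaging over shrinking balls, a device due to Baumert and Smith [3], and periodically interpolating the stored values. Their analysis, adapted from the discounted case [4], uses eight lemmas. It bounds the number of visits to each shrinking ball, expands the error into four terms involving products of learning rates, and ends with an induction on the error level. We know of no other proof of their theorem. Convergence results for other algorithms, based on interpolation, quantization, and kernel smoothing, appear in [5], [6], and [7], respectively.

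In this paper, we prove the theorem without analyzing the averages. Consider the error made in one step of relative value iteration, on a small region of the state space. Its value is nearly determined a fixed number of steps before the interpolation, because those last steps can alter only a few old estimates. With probability bounded away from zero, however, the same steps create a new point in the region whose error is at most a small positive number. A Lipschitz interpolant cannot fit this point if the old estimates are much too high. Hence they are much too high only finitely often, and the same holds for estimates that are much too low.

This comparison is our contribution; the other ingredients are known. Treating a learning scheme as inexact value iteration is standard [8], and is applied to Q-learning with periodically frozen targets in [9], [10]. The span contraction in Lemma 1 is classical [11, Ch. 3]. Lemma 2 is a fixed-set version of the exploration argument in [2], which also uses a finite cover to obtain uniformity. The conflict between smoothness and interpolation of noisy data is familiar in regression; see, e.g., [12].

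Section II describes the model and the algorithm. Section III contains the complete proof. Section IV, which that proof does not use, examines the role of exact interpolation. Section V concludes.

## II. The Model and the Algorithm

### A. Preliminaries

Let $S\subset\mathbb R^d$ be a compact connected state space, $A$ a finite action set, and $X=S\times A$. A pair $x=(s,a)$ has transition law $q(dy|x)=p(y|x)\,dy$ and random reward $r(x,\omega)$ with mean $R(x)$. Write $x_t=(s_t,a_t)$ for the trajectory and

$$\mathscr F_t=\sigma(x_0,\omega_0,\ldots,x_{t-1},\omega_{t-1},x_t).$$

Given $\mathscr F_t$, the variable $\omega_t$ has a fixed law and $s_{t+1}$ has law $q(\cdot|x_t)$. The action $a_t$ is drawn from a learning policy $\pi_t(\cdot|s_t)$, which may depend on the past.

Fix a reference state $s_{\rm ref}$. For bounded measurable $Q:X\to\mathbb R$, define

$$V_Q(s)=\max_bQ(s,b)-\max_bQ(s_{\rm ref},b),\qquad TQ(x)=R(x)+\int V_Q(y)\,q(dy|x).$$

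Under A1 and A2 below, the optimality equation

$$J^*+V^*(s)=\max_a\Big\{R(s,a)+\int V^*(y)\,q(dy|s,a)\Big\}$$

has a solution with $J^*$ constant and $V^*$ bounded [11, Ch. 3]. As in [2], normalize $V^*(s_{\rm ref})=0$ and let $Q^*(s,a)$ be the expression in braces. Then $V_{Q^*}=V^*$, so $TQ^*=Q^*$.

### B. Algorithm Description

The algorithm of [2] takes as input positive radii $r_t$, a learning rate function $f$, and interpolation times $t_1<t_2<\cdots$. Set $t_0=-1$ and $Q_0=0$. We call the times $t_{k-1}<t\le t_k$ *epoch* $k$. The lengths $\Delta_k=t_k-t_{k-1}$ tend to infinity. At time $t$ in epoch $k$, the algorithm does the following.

1. It stores at the new pair $x_t$ the value
$$\tilde Q_t(x_t)=Y_t:=r(x_t,\omega_t)+V_{Q_{k-1}}(s_{t+1}).$$

2. It *updates* each $x_l$, $l<t$, for which $a_l=a_t$ and $|s_l-s_t|<r_t$. If this is the $n$th update of $x_l$ in the epoch, then
$$\tilde Q_t(x_l)=(1-f(n))\,\tilde Q_{t-1}(x_l)+f(n)\,Y_t.\tag{1}$$
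All other stored values are carried over.

3. If $t=t_k$, it constructs from the data a function $Q_k$ on $X$ such that
$$Q_k(x_l)=\tilde Q_{t_k}(x_l)\qquad\text{for all }l<t_k.\tag{2}$$

Because transitions have densities, the sampled states are distinct with probability one (w.p.1).

## III. Convergence Analysis

For a bounded function $g$ on a set $Z$, write $\|g\|_Z=\sup_Zg-\inf_Zg$ for its span and $|g|_\infty=\sup_Z|g|$. The notation $u_k=\Omega(v_k)$ means $\liminf u_k/v_k>0$. The following hypotheses are those of [2].

**Assumptions:**

**A1.** $|r|\le R_{\max}<\infty$, and each $R(\cdot,a)$ is $K_R$-Lipschitz.

**A2.** (i) For some $\beta\in(0,1)$, $\int|p(y|x)-p(y|x')|\,dy\le2\beta$ for all $x,x'$. (ii) $\int|p(y|s,a)-p(y|s',a)|\,dy\le K_p|s-s'|$ for all $s,s',a$.

**A3.** For some constant $L>0$, w.p.1 every $Q_k(\cdot,a)$ is $L$-Lipschitz.

**A4.** $0<f(n)<1$, $\sum_nf(n)=\infty$, and $\sum_nf(n)^2<\infty$.

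**A5.** For some $\gamma,\vartheta\in(0,1)$ and $\epsilon>0$: (i) $\Delta_k^{1/2}t_k^{-\gamma d}=\Omega(k^\epsilon)$; (ii) $r_t\downarrow0$ and $r_t=\Omega(t^{-\gamma})$; (iii) w.p.1, $\pi_t(a|s_t)\ge\vartheta$ for all $a,t$.

**A6.** For some $\delta\in(0,1)$ and some deterministic stationary policy $\mu$, the invariant law $\nu$ of the state under $\mu$ satisfies $\nu(B)\ge\delta\,\mathrm{Vol}(B)$ for every ball $B$ of $S$ with $\mathrm{Vol}(B)\le1$.

As in the proof of [2, Lemma 3], A6 is understood to cover small balls centered at any point of $S$. We use only the consequence that $\nu(U)>0$ for every nonempty relatively open $U\subset S$.

**Theorem 1** Under A1–A6,

$$\|Q_k-Q^*\|_X\to0\quad\text{w.p.1.}$$

Moreover, $|Q_k-Q^*|_\infty\to0$ w.p.1.

The first assertion is the main theorem of [2]. From A4 and A5, the proof uses only $0\le f\le1$, $\Delta_k\to\infty$, $r_t\to0$, and A5(iii). The one limit theorem it requires is Lévy's conditional Borel–Cantelli lemma [13, Sec. 4.3]: if $(\mathscr G_k)$ is a filtration and $B_k\in\mathscr G_{k+1}$, then, up to a null set,

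$$\{B_k\text{ occurs infinitely often}\}=\Big\{\sum_k\mathsf P(B_k|\mathscr G_k)=\infty\Big\}.\tag{3}$$

We start with the contraction property of $T$.

**Lemma 1** For bounded measurable $g$ on $S$, the function $x\mapsto\int g(y)\,q(dy|x)$ has span at most $\beta\|g\|_S$. Consequently, for bounded measurable $Q,Q'$,

$$\|TQ-TQ'\|_X\le\beta\|Q-Q'\|_X,\qquad|TQ-TQ'|_\infty\le\|Q-Q'\|_X.$$

*Proof:* Subtracting a constant, we may assume $|g|\le\|g\|_S/2$, and the first claim then follows from A2(i). Now take $g=V_Q-V_{Q'}$. Since $\max_bQ(s,b)-\max_bQ'(s,b)$ lies between $\inf(Q-Q')$ and $\sup(Q-Q')$, we have $\|g\|_S\le\|Q-Q'\|_X$. Also $g(s_{\rm ref})=0$, so $|g|_\infty\le\|g\|_S$. Both inequalities follow. ∎

A *cell* is a set $C=U\times\{a\}$ with $U\subset S$ nonempty and relatively open. The next lemma says that a cell can be reached in a fixed time from any history.

**Lemma 2** For each cell $C$, there are an integer $m\ge1$ and a constant $c>0$ such that $\mathsf P(x_{t+m}\in C|\mathscr F_t)\ge c$ for all $t$.

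*Proof:* Put $P_\mu g(s)=\int g(y)\,q(dy|s,\mu(s))$. The function $P_\mu^j\mathbf 1_U$ has $\nu$-mean $\nu(U)>0$ and, by Lemma 1, span at most $\beta^j$. So for some $j$ it is at least $\nu(U)/2$ everywhere. By A5(iii), for bounded $g\ge0$ and $i>t$,

$$\mathsf E[g(s_{i+1})|\mathscr F_t]\ge\vartheta\,\mathsf E[P_\mu g(s_i)|\mathscr F_t].$$

Applying this $j$ times gives $\mathsf P(s_{t+j+1}\in U|\mathscr F_t)\ge\vartheta^j\nu(U)/2$. The action $a$ is then chosen with probability at least $\vartheta$. Take $m=j+1$ and $c=\vartheta^m\nu(U)/2$. ∎

Define the residual of epoch $k$, and the noise at a time $t$ in that epoch, by

$$e_k=Q_k-TQ_{k-1},\qquad W_t=Y_t-TQ_{k-1}(x_t).$$

Let $D$ be the diameter of $S$. By A3, $|V_{Q_{k-1}}|\le LD$. Hence A1–A3 show that both $TQ_{k-1}$ and $e_k$ are $K$-Lipschitz in the state, where $K=L+K_R+K_pLD$. Since $Q_{k-1}$ is $\mathscr F_t$-measurable, $W_t$ is $\mathscr F_{t+1}$-measurable and

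$$\mathsf E[W_t|\mathscr F_t]=0,\qquad|W_t|\le M:=2(R_{\max}+LD).\tag{4}$$

The main step is to show that the residual vanishes.

**Lemma 3** $|e_k|_\infty\to0$ w.p.1.

*Proof:* Fix $\eta>0$ and a cell $C=U\times\{a\}$ with $\operatorname{diam}U\le\eta$, so that $\|e_k\|_C\le K\eta$. Take $m,c$ from Lemma 2 and put $n_k=t_k-1-m$. We consider only $k$ so large that $n_k>t_{k-1}$ and $r_{t_k}\le\eta$.

*Step 1: The newest point.* Let

$$G_k=\{x_{t_k-1}\in C,\ W_{t_k-1}\le\eta,\ W_{t_k}\le\eta\}\in\mathscr F_{n_{k+1}}.$$

By (4) and Markov's inequality for $W_t+M\ge0$, we have $\mathsf P(W_t\le\eta|\mathscr F_t)\ge\theta:=\eta/(M+\eta)$. Conditioning successively on $\mathscr F_{t_k}$, $\mathscr F_{t_k-1}$, and $\mathscr F_{n_k}$ gives

$$\mathsf P(G_k|\mathscr F_{n_k})\ge c\theta^2.\tag{5}$$

Suppose $G_k$ occurs, and write $x=x_{t_k-1}$. The value first stored at $x$ is at most $TQ_{k-1}(x)+\eta$. If $x$ is updated at time $t_k$, this value is averaged with

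$$Y_{t_k}\le TQ_{k-1}(x_{t_k})+\eta\le TQ_{k-1}(x)+(1+K)\eta.$$

In either case (2) gives $e_k(x)\le(1+K)\eta$. Therefore

$$\sup_Ce_k\le(1+2K)\eta\quad\text{on }G_k.\tag{6}$$

*Step 2: The old points.* By (3) and (5), $C$ is sampled infinitely often w.p.1. Let $h=m+2$, and let $z_1,\ldots,z_{2h+1}$ be the first $2h+1$ pairs sampled in $C$. If all of them are sampled before time $n_k$, let $Z_k$ be the median of the numbers

$$\tilde Q_{n_k-1}(z_i)-TQ_{k-1}(z_i),\qquad1\le i\le2h+1.\tag{7}$$

Otherwise let $Z_k=0$. Then $Z_k$ is $\mathscr F_{n_k}$-measurable.

The $z_i$ have distinct states and $r_t\to0$. So for large $k$, each of the $h$ steps $n_k,\ldots,t_k$ updates at most one of them. At least $h+1$ are left untouched, and for these the number (7) equals $e_k(z_i)$, by (2). An interval containing a majority of a list contains its median. Thus, w.p.1,

$$\inf_Ce_k\le Z_k\le\sup_Ce_k\quad\text{for all large }k.\tag{8}$$

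*Step 3: Comparison.* Let $E_k=\{Z_k>(1+2K)\eta\}\in\mathscr F_{n_k}$. By (6) and (8), w.p.1 only finitely many of the events $E_k\cap G_k$ occur. Applying (3) with $\mathscr G_k=\mathscr F_{n_k}$, and using (5), we get

$$c\theta^2\sum_k\mathbf 1_{E_k}\le\sum_k\mathsf P(E_k\cap G_k|\mathscr F_{n_k})<\infty\quad\text{w.p.1.}$$

So only finitely many $E_k$ occur. By (8), eventually

$$\sup_Ce_k\le Z_k+K\eta\le(1+3K)\eta.$$

The same argument with the signs of $W_t$, $Z_k$, and $e_k$ reversed gives $\inf_Ce_k\ge-(1+3K)\eta$ eventually. Finitely many such cells cover $X$, so $\limsup_k|e_k|_\infty\le(1+3K)\eta$ w.p.1. Let $\eta$ tend to zero along a sequence. ∎

**Proof of Theorem 1** Put $d_k=\|Q_k-Q^*\|_X$. Since $Q_k-Q^*=e_k+(TQ_{k-1}-TQ^*)$, Lemma 1 gives $d_k\le\beta d_{k-1}+2|e_k|_\infty$. By Lemma 3,

$$d_k\le\beta^kd_0+2\sum_{j=1}^k\beta^{k-j}|e_j|_\infty\to0\quad\text{w.p.1.}$$

The last inequality of Lemma 1 then gives $|Q_k-Q^*|_\infty\le|e_k|_\infty+d_{k-1}\to0$. ∎

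## IV. An Illustrative Example and a Variant

### A. Averaging Alone Does Not Suffice

One might try to remove the noise using only the averaging (1) and A4. This is the route of [2, Lemma 8], which invokes martingale convergence and Kronecker's lemma. But the sums restart in every epoch. They form a triangular array, to which those results do not directly apply.

For example, set $f(4^j)=1/(j+1)$ for $j\ge1$, and $f(n)=2^{-n-2}$ for all other $n$. Then A4 holds. With independent fair signs $\xi_{k,n}$, let

$$u_{k,0}=0,\qquad u_{k,n}=(1-f(n))u_{k,n-1}+f(n)\xi_{k,n},\qquad1\le n\le k^2.$$

Row $k$ has $J=\lfloor\log_2k\rfloor$ indices of the form $4^j$. Their signs are all positive with probability at least $1/k$. By independence, this happens in infinitely many rows w.p.1.

In $u_{k,k^2}$, the initial value has weight at most $1/(J+1)$, and the signs at the other indices have total weight at most $1/4$. In those rows, therefore, $u_{k,k^2}\ge1/2-1/(J+1)$. Hence $\limsup_ku_{k,k^2}\ge1/2$ w.p.1.

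The example concerns the averaging recursion alone and does not contradict Theorem 1. It explains why our proof draws on (2) and A3 instead.

### B. Approximate Fitting

Conditions (2) and A3 are very strong when imposed together. If the newest pair is not updated at time $t_k$, then $e_k(x_{t_k-1})=W_{t_k-1}$. Lemma 3 therefore forces a single unaveraged noise term to vanish along such epochs. This restriction belongs to the hypotheses of the theorem, however it is proved.

Persistent noise can be accommodated by relaxing (2) and asking more of $f$. Call a pair *mature in epoch $k$* if it is sampled in that epoch and updated at least $\Delta_k^{1/2}$ times by $t_k$. Define $v_0=1$ and $v_n=(1-f(n))^2v_{n-1}+f(n)^2$.

**Proposition 1** Assume A1–A6 and $v_n\log n\to0$. Replace (2) by the requirement that the maximum of $|Q_k-\tilde Q_{t_k}|$ over the pairs mature in epoch $k$ tends to zero w.p.1. Then the conclusions of Theorem 1 hold.

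*Proof:* We use Azuma's inequality [14]: martingale differences with $|\xi_j|\le b_j$, for constants $b_j$, satisfy

$$\mathsf P\Big(\Big|\sum_j\xi_j\Big|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2\sum_jb_j^2}\Big).$$

By A5(i), $\Delta_k=\Omega(k^{2\epsilon})$. So probabilities that decay faster than every power of $\Delta_k$ are summable.

First, each cell $C$ contains a mature pair in all late epochs. Apply Lemma 2 and Azuma's inequality at every $m$th time of epoch $k$. Except with probability exponentially small in $\Delta_k$, there are at least $\frac c2\lfloor\Delta_k/m\rfloor$ visits to $C$, so w.p.1 this holds for all large $k$. Partition $S$ into $O(t_k^{\gamma d})$ sets of diameter less than $r_{t_k}$. One set receives $\Omega(\Delta_kt_k^{-\gamma d})$ of these visits, which is $\Omega(\Delta_k^{1/2}k^\epsilon)$. The earliest of them is updated by all the others, so it is mature for large $k$.

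Second, mature values are accurate. Fix $l$ in epoch $k$. Let $\sigma_0=l$, and let $\sigma_j$ be the time of the $j$th update of $x_l$ in the epoch. If there is none, set $\sigma_j=\infty$, with $W_\infty=0$. After $n$ updates the stored value is $\sum_{j=0}^nw_{j,n}Y_{\sigma_j}$, where the weights are deterministic and nonnegative, $\sum_jw_{j,n}=1$, and $\sum_jw_{j,n}^2=v_n$.

The $\sigma_j$ are stopping times, so by (4) the $W_{\sigma_j}$ are martingale differences. For $\eta>0$,

$$\mathsf P\Big(\Big|\sum_{j=0}^nw_{j,n}W_{\sigma_j}\Big|\ge\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2M^2v_n}\Big).$$

Uniformly for $\Delta_k^{1/2}\le n\le\Delta_k$, this decays faster than every power of $\Delta_k$. Sum over the at most $\Delta_k^2$ choices of $(l,n)$ and apply the Borel–Cantelli lemma. Then w.p.1, for all large $k$ and all mature $x$,

$$|\tilde Q_{t_k}(x)-TQ_{k-1}(x)|\le\eta+Kr_{t_{k-1}}.\tag{9}$$

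Thus $e_k\to0$ uniformly on mature pairs. Since $e_k$ is $K$-Lipschitz, finite covers by small cells give $|e_k|_\infty\to0$. The proof of Theorem 1 now applies. ∎

The condition on $v_n$ holds for $f(n)=(n+1)^{-\alpha}$ with $1/2<\alpha\le1$. Indeed, $(1-f(n))f(n-1)\le f(n)$, which gives $v_n\le f(n)$ by induction.

The fitting requirement can also be met. Let $H=2R_{\max}/(1-\beta)$, and consider the functions of span at most $H$ that are $(K_R+K_pH)$-Lipschitz in the state. By A1, A2, and Lemma 1, $T$ maps this class into itself. Choose $Q_k$ in the class to minimize, within $1/k$, the largest error on the mature data. Then A3 holds. Since $TQ_{k-1}$ is a candidate, (9), whose proof did not use the fitting requirement, shows that this error tends to zero.

## V. Conclusion

The convergence theorem of Yang, Hu, and Hu follows from a span contraction, a lower bound on the chance of reaching a fixed open set, and a comparison between new and old interpolation points. The proof uses neither the summability conditions on the learning rates nor the rate conditions on the radii and interpolation times, and it identifies the limit as $Q^*$ itself. Quantitative conditions on these parameters enter when exact interpolation is replaced by approximate fitting, as in Proposition 1.
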